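# Verification in Compact Argumentation Frameworks by Doubling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An argumentation framework (AF) is compact under a semantics if its extensions together cover all of its arguments. Baumann, Dvořák, Linsbichler, Strass and Woltran proved that verifying preferred, semi-stable and stage extensions is coNP-complete even for compact AFs. We give a short, self-contained proof that uses one framework for all three semantics. It rests on a single observation: if two copies of a finite AF without self-attacks are joined by a suitable clique of new arguments, the result is compact, and verification in the original AF reduces to verification in the new one. The same construction also recovers the known relations between the classes of compact AFs.

## 1 Introduction

Dung's *abstract argumentation frameworks* (Dung 1995) represent a debate as a directed graph of arguments and attacks. A *semantics* assigns to this graph certain sets of jointly acceptable arguments, its *extensions*. Baumann et al. (2014) call an AF *compact* if no argument is left out of all extensions. On such AFs, credulous and skeptical acceptance are easy. Their main complexity result, Theorem 2 of that paper, says that *verification* is not: deciding whether a given set is an extension is coNP-complete for preferred, semi-stable and stage semantics. The study of compact AFs was continued by Linsbichler, Spanring and Woltran (2015), who refuted the explicit-conflict conjecture of the 2014 paper, and by Baumann et al. (2016).

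The difficulty in a hardness proof is that every argument must be accepted somewhere, whether or not the encoded formula is satisfiable. This includes all arguments added to achieve that goal. The original proof modifies known reductions one semantics at a time.[^1] For preferred semantics, it adds four mutually attacking arguments to a reduction of Dimopoulos and Torres (1996). For semi-stable semantics, it adds six such arguments and two 3-cycles. For stage semantics, it starts from a different reduction (Dvořák and Woltran 2011) and uses three such arguments and four 3-cycles. Compactness is then checked separately in each case by exhibiting extensions.

[^1]: The typeset paper presents the preferred case. The other two cases are written out in the LaTeX source of arXiv:1404.7734.

We obtain compactness without looking at the formula. Suppose that we give each argument $a$ a *selector* that attacks every argument except $a$ and itself. In the absence of self-attacks, $a$ and its selector form a stable extension, so the AF becomes compact. Unfortunately, these new extensions displace all semi-stable and stage extensions that are not stable. The remedy is to take two copies of the AF and to let each selector leave one of them untouched. Choosing a selector then accepts an argument in one copy and leaves the original problem to be solved in the other.

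Mutually attacking arguments that enforce extensions are taken from Baumann et al. (2014). Indeed, doubling a 3-cycle gives nearly the AF in their Figure 1, without its dotted part. As we recall it, Baumann et al. (2016) also use auxiliary arguments indexed by the arguments of an AF when they study the recognition of compact AFs. We have not checked the proofs of that article, and our detailed comparison is with the 2014 proof. The step we contribute is the use of two copies of an *arbitrary* AF without self-attacks.

The paper provides the following:

- We show that doubling makes any finite AF without self-attacks compact under preferred, semi-stable and stage semantics at once, while preserving verification (Section 3).
- We deduce the coNP-completeness theorem in full. The only external result needed is the NP-hardness of CNF satisfiability (Section 4).
- As a by-product, we reprove the relations between the classes of compact AFs (Section 5). The complexity proof does not depend on this part.

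## 2 Preliminaries

An AF is a pair $F=(A_F,R_F)$, where $A_F$ is a finite non-empty set and $R_F\subseteq A_F\times A_F$. We say that $a$ *attacks* $b$ if $(a,b)\in R_F$, and that a set attacks $b$ if one of its members does. The *range* $S^+_F$ of $S\subseteq A_F$ consists of $S$ and all arguments that $S$ attacks. The symbol $\subset$ denotes strict inclusion.

A set is *conflict-free* if it attacks none of its members. It is *admissible* if, in addition, it attacks every attacker of its members. We use the following semantics (Dung 1995; Verheij 1996; Caminada, Carnielli and Dunne 2012), where maximality refers to inclusion:

- $\mathit{naive}(F)$ consists of the maximal conflict-free sets;
- $\mathit{stb}(F)$ consists of the conflict-free sets with range $A_F$;
- $\mathit{pref}(F)$ consists of the maximal admissible sets;
- $\mathit{sem}(F)$ consists of the admissible sets whose range is maximal among admissible sets;
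- $\mathit{stage}(F)$ consists of the conflict-free sets whose range is maximal among conflict-free sets.

**Definition 1.** For a semantics $\theta$, the class $\mathit{CAF}_\theta$ of *$\theta$-compact* AFs consists of all $F$ with $\bigcup\theta(F)=A_F$.

From now on, $\sigma$ denotes one of $\mathit{pref}$, $\mathit{sem}$ and $\mathit{stage}$. A *candidate* is an admissible set if $\sigma\in\{\mathit{pref},\mathit{sem}\}$, and a conflict-free set if $\sigma=\mathit{stage}$. Since $\emptyset$ is a candidate and AFs are finite, every AF has a $\sigma$-extension.

## 3 Making AFs Compact

**Definition 2.** Let $F$ be an AF without self-attacks, and let $F_1=(A_1,R_1)$ and $F_2=(A_2,R_2)$ be disjoint copies of $F$. The *double* $D(F)$ is obtained from their union as follows. For each $i\in\{1,2\}$ and $a\in A_i$, add a new argument $s_a$, called a *selector of $F_i$*, which attacks

- all arguments in $A_i\setminus\{a\}$, and
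- all other selectors, of both copies.

**Lemma 1.** *Let $F$ be an AF without self-attacks. For $\{i,j\}=\{1,2\}$, $a\in A_i$ and $S\subseteq A_j$,*

$$\{a,s_a\}\cup S\in\sigma(D(F))\iff S\in\sigma(F_j).$$

*In particular, $D(F)\in\mathit{CAF}_\sigma$.*

*Proof.* Write $G=D(F)$ and $P=\{a,s_a\}$. The set $P$ is conflict-free and attacks every argument outside $P\cup A_j$. There is no attack between $P$ and $A_j$ in either direction. Hence the candidates of $G$ containing $P$ are exactly the sets $P\cup U$ with $U$ a candidate of $F_j$, and

$$(P\cup U)^+_G=(A_G\setminus A_j)\cup U^+_{F_j}.\tag{1}$$

This proves the equivalence for $\mathit{pref}$, and the direction "$\Rightarrow$" for $\mathit{sem}$ and $\mathit{stage}$.

For the remaining direction, let $\sigma\in\{\mathit{sem},\mathit{stage}\}$ and $S\in\sigma(F_j)$. Suppose that a candidate $T$ of $G$ has strictly larger range than $P\cup S$. By (1),

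$$A_i\subseteq T^+_G\qquad\text{and}\qquad S^+_{F_j}\subset T^+_G\cap A_j.$$

Since $T$ contains at most one selector, there is a copy $F_k$ none of whose selectors lies in $T$. All attacks of $T$ on $A_k$ then come from $T\cap A_k$. Thus $T\cap A_k$ is a candidate of $F_k$ with range $T^+_G\cap A_k$. If $k=j$, this range strictly contains $S^+_{F_j}$. If $k=i$, this range is all of $A_i$, so the corresponding candidate of $F_j$ has range $A_j\supset S^+_{F_j}$. Both cases contradict $S\in\sigma(F_j)$.

Finally, $\sigma(F_j)\neq\emptyset$, so $a$ and $s_a$ lie in a $\sigma$-extension of $G$. As $i$ and $a$ were arbitrary, $G$ is $\sigma$-compact. ∎

## 4 Verification in Compact AFs

It remains to encode satisfiability without self-attacks. The following trimmed form of the standard reduction (Dimopoulos and Torres 1996) serves all three semantics. For stage semantics, we test a singleton whose range misses exactly one argument, as Dvořák and Woltran (2011, Proposition 2) do.

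**Definition 3.** Let $\varphi$ be a CNF formula. The arguments of $F_\varphi$ are the literals $x$ and $\neg x$ for each variable $x$ of $\varphi$, one argument for each clause, and two further arguments $t$ and $d$. The attacks are as follows:

- each literal attacks its complement and the clauses containing it;
- each clause attacks $t$;
- $t$ attacks $d$;
- $d$ attacks all literals and all clauses.

Put $S_{\mathit{pref}}=S_{\mathit{sem}}=\emptyset$ and $S_{\mathit{stage}}=\{d\}$.

**Lemma 2.** *$S_\sigma\in\sigma(F_\varphi)$ if and only if $\varphi$ is unsatisfiable.*

*Proof.* If $\varphi$ has a model, its true literals together with $t$ form a stable extension. This is a non-empty admissible set with full range. Since $t$ is outside the range of $S_\sigma$, we get $S_\sigma\notin\sigma(F_\varphi)$ in all three cases.

Conversely, let $S_\sigma\notin\sigma(F_\varphi)$. Then there is a non-empty admissible set $T$. For $\mathit{pref}$ and $\mathit{sem}$ this is immediate. For $\mathit{stage}$, the range of $\{d\}$ misses only $t$, so a conflict-free set with larger range is stable, and hence non-empty and admissible.

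We have $d\notin T$, because defending $d$ against $t$ requires a clause, and $d$ attacks all clauses. Every member of $T$ other than $t$ is therefore attacked by $d$, whose only attacker is $t$. So $t\in T$. To defend $t$, the set $T$ must attack every clause, and it can do so only through literals. These literals include no complementary pair, so they extend to a model of $\varphi$. ∎

As in the original statement, compactness is a promise on the input in the following theorem.

**Theorem 3** (Baumann et al. 2014, Theorem 2). *Let $\sigma\in\{\mathit{pref},\mathit{sem},\mathit{stage}\}$. Given $G\in\mathit{CAF}_\sigma$ and $E\subseteq A_G$, deciding whether $E\in\sigma(G)$ is coNP-complete.*

*Proof.* Being a candidate can be checked in polynomial time. If a candidate $E$ is not an extension, this is witnessed by a candidate that is strictly larger (for $\mathit{pref}$) or has strictly larger range (for $\mathit{sem}$ and $\mathit{stage}$). So the problem is in coNP.

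For hardness, we reduce from CNF unsatisfiability (Cook 1971). The AF $F_\varphi$ has no self-attacks, and $G=D(F_\varphi)$ can be built in polynomial time. Let $E$ consist of any one argument of the first copy, its selector, and the set $S_\sigma$ in the second copy. By Lemma 1, $G$ is $\sigma$-compact. By Lemmas 1 and 2, $E\in\sigma(G)$ if and only if $\varphi$ is unsatisfiable. ∎

Note that $G$ does not depend on $\sigma$. Hardness therefore holds even for AFs that are compact under all three semantics simultaneously.

## 5 Classes of Compact AFs

Deleting one selector from the double turns the acceptance of a single argument into the compactness of a whole AF. To state this, we identify $F$ with its second copy.

**Lemma 4.** *Let $F$ be an AF without self-attacks, let $z\in A_F$, and let $D_z(F)$ be $D(F)$ with $s_z$ deleted. Then $D_z(F)\in\mathit{CAF}_\sigma$ if and only if $z$ lies in a $\sigma$-extension of $F$.*

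*Proof.* For $a\neq z$, the proofs of (1) and of the equivalence in Lemma 1 apply unchanged to $D_z(F)$. So every argument other than $z$ lies in a $\sigma$-extension of $D_z(F)$, and so does $z$ if it lies in one of $F$.

Conversely, let $z\in E\in\sigma(D_z(F))$. All remaining selectors of $F_2$ attack $z$, so $E$ contains none of them. Thus $S=E\cap A_2$ is a candidate of $F_2$ that contains $z$ and has range $E^+_{D_z(F)}\cap A_2$. For $\mathit{pref}$, extend $S$ to a maximal admissible set of $F_2$. For $\mathit{sem}$ and $\mathit{stage}$, take any $a\in A_1$. By (1), the range of the candidate $\{a,s_a\}\cup S$ contains that of $E$, so this candidate is also a $\sigma$-extension. Hence $S\in\sigma(F_2)$. ∎

**Proposition 5** (Baumann et al. 2014, Proposition 1).

1. $\mathit{CAF}_{\mathit{sem}}\subset\mathit{CAF}_{\mathit{pref}}$.
2. $\mathit{CAF}_{\mathit{stb}}\subset\mathit{CAF}_\sigma\subset\mathit{CAF}_{\mathit{naive}}$ *for $\sigma\in\{\mathit{pref},\mathit{sem},\mathit{stage}\}$.*
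3. $\mathit{CAF}_{\mathit{stage}}$ *is incomparable with both $\mathit{CAF}_{\mathit{pref}}$ and $\mathit{CAF}_{\mathit{sem}}$.*

*Proof.* The inclusions, and the witnesses with two and three arguments below, are as in the original proof. Stable extensions are $\sigma$-extensions, semi-stable extensions are preferred (Caminada, Carnielli and Dunne 2012), and every conflict-free set lies in a naive extension. This gives all inclusions, so only the separations remain.

(1) Let $F'$ consist of a directed 3-cycle $p_0,p_1,p_2$ and two mutually attacking arguments $y,z$, where $y$ also attacks each $p_i$. Its admissible sets are $\emptyset$, $\{z\}$ and the stable extension $\{y\}$. So $z$ lies in a preferred extension but in no semi-stable one. By Lemma 4, $D_z(F')\in\mathit{CAF}_{\mathit{pref}}\setminus\mathit{CAF}_{\mathit{sem}}$.

(2) The AF $(\{a,b\},\{(a,b)\})$ is naive-compact, but its only $\sigma$-extension is $\{a\}$. Next, let $\Delta$ be a directed 3-cycle, whose only admissible set is $\emptyset$. By Lemma 1, $D(\Delta)$ is $\sigma$-compact and has a semi-stable extension $\{a,s_a\}$ whose range is not full. Hence $D(\Delta)$ has no stable extension.

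(3) The cycle $\Delta$ is compact under $\mathit{stage}$, but not under $\mathit{pref}$ or $\mathit{sem}$. For the other direction, obtain $F''$ from $F'$ by adding a directed 3-cycle $q_0,q_1,q_2$ and an argument $w$ that attacks $y$ and is attacked by each $q_i$. No admissible set contains a $p_i$ or a $q_i$, and consequently none contains $w$ or $y$. So $\mathit{sem}(F'')=\{\{z\}\}$.

A conflict-free set of $F''$ containing $z$ omits $y$, so its range misses some $p_i$ and some $q_k$. The conflict-free set $\{y,q_{k+1}\}$, with indices modulo 3, has a range that misses only $q_k$. Thus $z$ lies in no stage extension. By Lemma 4, $D_z(F'')$ is compact under $\mathit{sem}$, and hence under $\mathit{pref}$, but not under $\mathit{stage}$. ∎

## 6 Discussion

We proved the coNP-completeness of verification in compact AFs with one framework in place of three. The proof has two independent parts: Lemma 1 does not involve formulas, and Lemma 2 does not involve compactness. The auxiliary odd cycles that the original proof adds to control ranges are unnecessary, because the second copy does their job. Nor do we need to exhibit extensions of the encoding to check compactness, since it is enough that one exists.

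The price is size. The double of an AF with $n$ arguments has $4n$ arguments and $\Theta(n^2)$ attacks, whereas the original modifications add only a constant number of arguments. Doubling also changes the extensions, so it does not address the separate question of which AFs have an *equivalent* compact AF. Finally, the exclusion of self-attacks in Lemma 1 is necessary, since no AF containing a self-attack is compact under any of the semantics considered.

## References

Baumann, R.; Dvořák, W.; Linsbichler, T.; Strass, H.; and Woltran, S. 2014. Compact argumentation frameworks. arXiv:1404.7734. A shorter version appears in *Proc. ECAI 2014*. Our numbering refers to the arXiv version.

Baumann, R.; Dvořák, W.; Linsbichler, T.; Spanring, C.; Strass, H.; and Woltran, S. 2016. On rejected arguments and implicit conflicts: The hidden power of argumentation semantics. *Artificial Intelligence* 241:244–284.

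Caminada, M.; Carnielli, W. A.; and Dunne, P. E. 2012. Semi-stable semantics. *Journal of Logic and Computation* 22(5):1207–1254.

Cook, S. A. 1971. The complexity of theorem-proving procedures. In *Proc. STOC 1971*, 151–158.

Dimopoulos, Y., and Torres, A. 1996. Graph theoretical structures in logic programs and default theories. *Theoretical Computer Science* 170:209–244.

Dung, P. M. 1995. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77(2):321–357.

Dvořák, W., and Woltran, S. 2011. On the intertranslatability of argumentation semantics. *Journal of Artificial Intelligence Research* 41:445–475.

Linsbichler, T.; Spanring, C.; and Woltran, S. 2015. The hidden power of abstract argumentation semantics. In *Proc. TAFA 2015*.

Verheij, B. 1996. Two approaches to dialectical argumentation: Admissible sets and argumentation stages. In *Proc. NAIC 1996*, 357–368.
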